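# Safe Zones of Optimal Size: Polylogarithmic Approximation and a Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe zone of a Markov chain is a set of states that an $H$-step trajectory leaves with probability at most $\rho$. Let $k^*$ be the size of the smallest one. The known linear programming method reaches size $(1+\delta)k^*$ at the price of escape probability about $\rho/\delta$. We show that no extra states are needed. From polynomially many trajectories, and in polynomial time, one can find at most $k^*$ states with escape probability $O(\log k^*\cdot\mathrm{polylog}\,H)\,\rho$. The chain is arbitrary and need not be reversible. When episodes terminate within the horizon, we obtain size $(1+\delta)k^*$ with escape probability $O(\log(2/\delta))\,\rho$, and size $k^*$ with escape probability $O(\log k^*)\,\rho$. Under the Small-Set Expansion Hypothesis this dependence on $\delta$ is optimal, and escape probability $(1+\epsilon)\rho$ costs a factor $\epsilon^{-1+o(1)}$ in size.

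## 1 Introduction

A policy in a Markov decision process often uses only a small part of the state space. Knowing this part tells us which states to test, monitor or equip with infrastructure. Cohen, Mansour and Moshkovitz [2023] formalized the task as the SafeZone problem: find a smallest set of states that contains a whole random trajectory with probability at least $1-\rho$. They proved it NP-hard and gave a learning algorithm that loses a factor of about 2 in both size and escape probability. They asked how far these factors can be improved.

In their applications the number of states is a budget, such as the number of roadside sensors available. It is therefore natural to ask for an algorithm that respects the optimal size and approximates only the escape probability. The guarantees we know of in this case are linear in the horizon or in the size of the zone.

The obstacle is that these methods treat a trajectory as an arbitrary random set. In that generality the problem contains Minimum $p$-Union, which is believed to be hard to approximate within a polynomial factor. We show that the Markov property removes this obstacle.

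**Contribution.** Section 2 defines the problem and summarizes the results. Section 3 reduces the problem to a rounding task on a small known chain. Section 4 gives the main algorithm, which achieves optimal size with a polylogarithmic loss in escape probability. Section 5 gives the optimal dependence on the size slack for episodic chains. Appendix A proves the hardness results, and Appendices B–D contain the remaining proofs.

### 1.1 Related Work

**Bicriteria approximation.** Gollapudi et al. [2026] obtain escape factor $1+\kappa$ and size factor $1+1/\kappa$ for any distribution on sets by rounding a linear program. Hayrapetyan et al. [2005] obtained the same trade-off for unbalanced cuts.

**Minimization under a size constraint.** The probability of hitting a set is a submodular function of the set. For general submodular functions, minimization under a size constraint has polynomial lower bounds in the oracle model [Svitkina and Fleischer, 2011]. Polynomial ratios are also conjectured to be necessary for Minimum $p$-Union and Smallest $p$-Edge Subgraph [Chlamtáč et al., 2012, 2017]. Minimal witnessing subsystems in model checking pose a closely related problem, which has been attacked by integer programming and heuristics [Funke et al., 2020].

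**Small-set expansion.** Raghavendra, Steurer and Tetali [2010] approximate the spectral profile of an undirected graph at volume $\delta$ within $O(\log(1/\delta))$. This is the closest precedent for Section 5. Our Gaussian rounding follows their work and the orthogonal separators of Chlamtáč et al. [2006] and Bansal et al. [2011]. Our objective, however, involves entire trajectories of a directed chain. Our hardness results start from Raghavendra, Steurer and Tulsiani [2012].

**Probabilistic tools.** Comparing hitting probabilities with quadratic energies is classical; see Benjamini et al. [1995] for nonreversible chains. Section 4 uses last-exit decompositions and a martingale of posteriors, as in localization schemes [Chen and Eldan, 2022]. Section 5 uses stopping times in the manner of Lépingle [1976] and a form of Vitale's [1996] bound on the Wills functional.

## 2 The Safe Zone Problem

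Let $X_0=s_0,X_1,\dots$ be a time-homogeneous Markov chain on a finite set $\mathcal S$, with transition matrix $P$. A trajectory is $(X_0,\dots,X_H)$. The *hitting probability* and the *escape probability* are
$$f(A)=\Pr[X_t\in A\text{ for some }t\le H],\qquad \Delta(F)=f(\mathcal S\setminus F).$$
Given $\rho\in(0,1)$, let $k^*=\min\{|F|:\Delta(F)\le\rho\}$. The learner knows $\rho$ and $H$ and can sample trajectories. It knows neither $P$ nor $k^*$.

**Definition 2.1.** A set $F$ is an *$(\alpha,\beta)$-approximation* if $\Delta(F)\le\alpha\rho$ and $|F|\le\beta k^*$. The instance is *episodic* if $X_H$ is an absorbing state with probability at least $1-\rho$.

Episodic instances include tasks that reach a goal in time. They also include discounted processes, which terminate with probability $1-\gamma$ at each step, once $H\ge\ln(1/\rho)/(1-\gamma)$.

For a function $x\ge0$ on states, extended by zero where undefined, write $x(U)=\sum_{s\in U}x(s)$ and
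$$\hat f(x)=\int_0^\infty f(\{x>\lambda\})\,d\lambda=\mathbb E\max_{t\le H}x(X_t).$$
This is the Lovász extension of $f$. It is monotone, convex and positively homogeneous. For a known chain, dynamic programming computes $f$, and hence $\hat f$ and its subgradients. Logarithms inside $O(\cdot)$ are taken to be at least 1. As usual, we suppress the exponentially small numerical error in solving semidefinite programs.

### 2.1 A Note on the Markov Property

Our results are unlikely to extend even to a mixture of two chains. Take a bipartite graph without isolated vertices, and let the states be its edges, a start state and a sink. The first chain picks a random left vertex and runs through its edges in a fixed order. The second does the same on the right. Both are Markov chains, because an edge has only one endpoint on each side.

Choose one of the two chains at the start, with probability proportional to the size of its side. The hitting probability of a set of edges is then the fraction of vertices they touch. So an $(\alpha,1)$-approximation for such mixtures gives an $\alpha$-approximation for bipartite Smallest $p$-Edge Subgraph.

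### 2.2 Summary of Contributions

| Result | Escape factor | Size factor |
|---|---|---|
| Cohen et al. [2023] | about $2$ | about $2$ |
| Gollapudi et al. [2026] | $1+1/\delta$ | $1+\delta$ |
| **Theorem 4.3**, every chain | $O(\log(k^*H)\log^3H\log\log H)$ | $1$ |
| **Theorem 5.3**, episodic | $O(\log k^*)$ | $1$ |
| **Theorem 5.3**, episodic | $O(\log(2/\delta))$ | $1+\delta$ |

The following is an informal version of Theorem A.1.

**Theorem 2.2.** Under the Small-Set Expansion Hypothesis, size factor $1+\delta$ requires escape factor $\Omega(\log(1/\delta))$, even for known episodic chains. For general chains, escape factor $1+\epsilon$ requires size factor $\epsilon^{-1+o(1)}$.

The two criteria thus behave very differently. Near the optimal size, the linear programming trade-off can be improved exponentially. Near the optimal escape probability, it is essentially the best possible.

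## 3 Gentle Start

We view the task as deleting many states while keeping their hitting probability small.

**Most visited states.** One can keep the $k^*$ states with the largest $f(\{s\})$. This gives escape factor $H+1$, because $f(A)\le\sum_{s\in A}f(\{s\})\le(H+1)f(A)$.

**Thresholding.** One can find a fractional deletion $x\in[0,1]^{\mathcal S}$ with $\hat f(x)\le\rho$ and delete a level set. This loses a factor of order $1/\delta$ at size factor $1+\delta$. The loss is inherent in the relaxation. On a deterministic path through all states, $x\equiv2\delta$ costs $2\delta$, while every actual deletion costs 1.

Both of our algorithms strengthen this relaxation so that small values of $x$ can be rounded too. For a known chain, a set $U$ and an integer $m\ge1$, call $(U,m)$ *feasible* if some $R\subseteq U$ has $|R|\ge m$ and $f(R)\le\rho$.

**Definition 3.1.** A *relaxation with loss $\alpha$* does the following in expected polynomial time.

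1. Given a feasible $(U,m)$, it finds $x\in[0,1]^U$ with $x(U)\ge m$ and $\hat f(x)\le2\rho$.
2. Given then any $U'\subseteq\{s\in U:x(s)<1/4\}$ with $x(U')\ge m/4$, it finds a nonempty $A\subseteq U'$ with $f(A)\le\alpha\rho\min\{|A|,m\}/m$.

**Lemma 3.2.** Let $0<\delta\le1$ and $|V|\le3k$. Suppose some $R^*\subseteq V$ has $|V\setminus R^*|\le k$ and $f(R^*)\le\rho$. Suppose a relaxation has loss $\alpha$ on all feasible pairs with $|U|\le3m/\delta$. Then in expected polynomial time we can find $A\subseteq V$ with
$$|V\setminus A|\le(1+\delta)k,\qquad f(A)=O(\alpha+\log(2/\delta))\,\rho.$$

The next lemma lets us assume that the chain is small and known.

**Lemma 3.3.** There is a polynomial-time algorithm that samples
$$O\Big(\frac{(k^*)^2}{\rho}\log\frac{k^*H}{\rho}+\frac{k^*\log k^*}{\rho^2}+\frac{Hk^*}{\rho}\Big)\tag{1}$$
trajectories and, with probability at least $0.95$, returns a set $V$ with $|V|\le3k^*$ and an explicit chain on $V\cup\{\bot\}$ whose hitting probability $\tilde f$ satisfies the following.

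1. Some $R^*\subseteq V$ has $|V\setminus R^*|\le k^*$ and $\tilde f(R^*)\le4\rho$.
2. Every $A\subseteq V$ has $\Delta(V\setminus A)\le2\tilde f(A)+6\rho$.
3. If the input is episodic, so is the explicit chain, with $4\rho$ in place of $\rho$.

## 4 Algorithm for Safe Zones of Optimal Size

Consider a known chain with $n$ states, and set
$$L=\lceil\log_2(H+2)\rceil,\qquad K=\lceil\ln(8L)\rceil,\qquad B=80KL^2\rho .$$
The indices $i$ and $j$ range over $\{0,\dots,L-1\}$.

**Windows.** Partition the times $0,\dots,H$ into the intervals $W_i=\{t:2^i\le H-t+1<2^{i+1}\}$. Let $f_i(A)$ be the probability of visiting $A$ during $W_i$, and let $\hat f_i$ be its Lovász extension. Then $f\le\sum_if_i$. With $D_i=\lfloor(2^i-1)/3\rfloor$ we have
$$|W_i|\le3(D_i+1),\qquad W_i+[0,3D_i]\subseteq[0,H].\tag{2}$$

**Probes.** Run the chain $Y_0=s,Y_1,\dots$ from $s$, and draw independent uniform marks $\xi_t\in[0,1]$. Let $T_j$ be the first $t\ge0$ with $\xi_t\le2^{-j}$, and put $Z_j=Y_{T_j}$. We call $(Z_0,\dots,Z_{L-1})$ a *probe from $s$*. Its marginals are
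$$Q_j(s,z)=\Pr_s[Z_j=z]=\sum_{t\ge0}2^{-j}(1-2^{-j})^tP^t(s,z).$$
We have $Z_0=s$. Given the process up to $T_j$, the mark $\xi_{T_j}$ is uniform in $[0,2^{-j}]$. So the probe is a Markov chain in $j$, with kernels $\frac12I+\frac12PQ_{j+1}$.

**Clusters.** Define
$$Q_{ij}(s,z)=\Pr_s[Z_j=z,\ T_j\le D_i],\qquad \nu_{ij}(z)=2^{-j}\sum_{t\in W_i+[0,D_i]}\Pr[X_t=z],$$
$$C_{ij}(z)=\{s:Q_{ij}(s,z)>\nu_{ij}(z)/B\}.$$
The cluster $C_{ij}(z)$ consists of the states from which $z$ is unusually likely. The *exposed* states are those that their own probe may fail to cover above level $j$:
$$E_{ij}=\Big\{s:\ \Pr_s\big[s\notin C_{ij'}(Z_{j'})\text{ for all }j'>j\big]>\tfrac1{2L}\Big\}.$$
All of these objects are computable in polynomial time.

**The relaxation.** With products of functions taken pointwise, let
$$\Phi(x)=\sum_{i,j}\sum_z\hat f_i\big(x\cdot\mathbf 1_{E_{ij}}\cdot Q_j(\cdot,z)\big).$$
We minimize $\Phi(x)$ over $x\in[0,1]^U$ subject to $x(U)\ge m$ and $\hat f(x)\le\rho$. This is a linear program with a polynomial-time separation oracle. We round it as follows.

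> **Algorithm 1: Posterior Rounding**
>
> *Input:* $x\in[0,1]^{\mathcal S}$ with $x(\mathcal S)=m\ge1$.
>
> 1. Draw a state $\sigma$ with probability $x(\sigma)/m$, and draw a probe from $\sigma$.
> 2. For every $j$ and $s$, let
> $$p_j(s)=m\,\frac{x(s)Q_j(s,Z_j)}{\sum_{s'}x(s')Q_j(s',Z_j)}.$$
> Set $y_j(s)=p_j(s)$ if both conditions below hold, and $y_j(s)=0$ otherwise.
>    - (a) $p_j(s)\ge1$, and $p_{j'}(s)<1$ for all $j<j'<L$.
>    - (b) For every $i$, either $s\in E_{ij}$ or $s\in C_{ij'}(Z_{j'})$ for some $j'>j$.
> 3. Let $y_j^z$ be the function $y_j$ computed with $z$ in place of $Z_j$. For every $j$, $z$ and nonempty level set $T$ of $y_j^z$, draw an independent Poisson number of copies of $T$, with mean
> $$\Pr[Z_j=z\mid Z_{j+1},\dots,Z_{L-1}]\cdot\mathrm{length}\{\lambda>0:\{y_j^z>\lambda\}=T\}.$$
> 4. Return the union $A$ of the sets drawn.

### 4.1 Algorithm Analysis

The analysis has two parts. Good deletions have small $\Phi$, and points with small $\Phi$ can be rounded.

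**Theorem 4.1.** If $f(R)\le\rho$, then $\Phi(\mathbf 1_R)=O(KL^3\log n)\,\rho$.

**Theorem 4.2.** Algorithm 1 runs in polynomial time and returns $A\subseteq\operatorname{supp}x$ with
$$\mathbb Ef(A)\le L^2B+\Phi(x),\qquad \Pr[\,|A|\ge m/16\,]\ge1/768 .$$

**Theorem 4.3 (main theorem).** There is an algorithm with sample complexity (1) and running time $\mathrm{poly}(k^*,H,1/\rho)$ that, for every Markov chain, returns with probability at least $0.9$ a set $F$ with
$$|F|\le k^*,\qquad \Delta(F)=O\big(\log(k^*H)\,\log^3H\,\log\log H\big)\,\rho .$$

### 4.2 Proof Technique

**Cost of the relaxation.** Start the chain from a state of $R$. Suppose it is still returning to $R$ after $2^j$ steps. Since $R$ is rarely hit, the probe lands on states that are rare for an ordinary trajectory, and so the starting state falls in a cluster. Hence an exposed state has a fair chance of leaving $R$ for a long time, and few blocks of $2^j$ steps contain exposed visits. A maximal inequality charges $O(\log n)$ to each such block.

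**Rounding.** Reading the probe backwards reveals more and more about $\sigma$. A state becomes eligible when its posterior probability first reaches $1/m$, so every set drawn has at most $m$ states. We pay in full for the $L^2$ clusters named by the probe. The term $\Phi(x)$ pays for all other visits.

## 5 Algorithm for Episodic Chains

For episodic chains we can remove the deadline. Kill the chain with probability $1/(H+1)$ before each step, and let $f^\dagger(A)$ be the probability that the killed chain ever visits $A$. It survives $H$ steps with probability at least $1/e$, and no new state is visited after absorption. Hence
$$f(A)/e\le f^\dagger(A)\le f(A)+\rho.\tag{3}$$
For the relaxation below, $P$, $X_t$, $f$ and $\hat f$ refer to the killed chain. Every function is zero after the killing time.

The variables are vectors $d_1(s),d_2(s)$ and scalars $b_s(s')\ge0$. Put
$$w=(I-P)^{-1}(d_1-d_2),\qquad x(s)=|w(s)|^2,$$
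where $|\cdot|$ is the Euclidean norm. For $a\in\{1,2\}$ and all $s,s'$ we require
$$0\le\langle d_a(s),d_a(s')\rangle\le4,\qquad \mathbb E\Big|\sum_td_a(X_t)\Big|^2\le8\rho,\tag{4}$$
$$x(s)\le1,\qquad x(U)\ge m,\qquad \hat f(x)\le2\rho,\tag{5}$$
$$b_s(s')\,x(s')\ge\langle w(s),w(s')\rangle^2,\qquad \hat f(b_s)\le2\rho\,x(s).\tag{6}$$
These constraints are convex in $b$ and the Gram matrix of the $d_a(s)$. The first one in (6) says that a $2\times2$ matrix is positive semidefinite. The coefficients in (4) are computed from $(I-P)^{-1}$. So the ellipsoid method applies.

For $x(s)>0$, let $\mathrm{Cap}(s)$ be the set of $s'$ with $x(s')>0$ and $\langle w(s),w(s')\rangle\ge\frac12|w(s)||w(s')|$.

> **Algorithm 2: Gaussian Rounding**
>
> *Input:* a solution of (4)–(6) and $U'\subseteq U$ with $x(U')\ge m/4$. Discard the states of $U'$ with $x(s)=0$.
>
> 1. If some cap contains at least $m$ states of $U'$, return those states.
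> 2. Let $\theta^2=8\ln(3+3|U|/m)$. Let $r(s)$ be the power of two with $r(s)\le|w(s)|<2r(s)$, and let $v(s)=\theta w(s)/r(s)$. Define
> $$y_{r,g}(s)=\mathbf 1[s\in U',\,r(s)=r]\;x(s)\,e^{\langle g,v(s)\rangle-|v(s)|^2/2}.$$
> 3. Draw $\sigma\in U'$ with probability proportional to $x(\sigma)$, and put $r=r(\sigma)$. Draw $g\sim N(v(\sigma),I)$, and draw $\lambda$ uniformly from $(0,y_{r,g}(\sigma))$.
> 4. Return $A=\{y_{r,g}>\lambda\}$.

### 5.1 Algorithm Analysis

The key estimate does not depend on the length of the trajectory.

**Lemma 5.1.** For a standard Gaussian vector $g$, we have $\sum_r\mathbb E_g\hat f(y_{r,g})=O(\theta^2)\,\rho$.

**Theorem 5.2.** The program (4)–(6), with repeated runs of Algorithm 2, is a relaxation with loss $O(\log(2+|U|/m))$ for the killed chain.

**Theorem 5.3.** There is an algorithm with sample complexity (1) and running time $\mathrm{poly}(k^*,H,1/\rho)$ that, for every episodic instance and every $\delta\in[0,1]$, returns with probability at least $0.9$ a set $F$ with
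$$|F|\le(1+\delta)k^*,\qquad \Delta(F)=O\big(\log\min\{2/\delta,\,2k^*\}\big)\,\rho .$$

## 6 Discussion and Open Problems

SafeZone has a polylogarithmic approximation with no violation of the size bound. For episodic chains, the best escape factor at size factor $1+\delta$ is $\Theta(\log(1/\delta))$ as $\delta\to0$, assuming the Small-Set Expansion Hypothesis. These results are asymptotic, and we have not optimized their constants.

Two gaps remain. We do not know whether Theorem 5.3 holds for all chains, which would remove $H$ from the ratio in Theorem 4.3. And at size exactly $k^*$, our lower bound excludes every constant factor but does not reach $\log k^*$.

# Supplementary Material

## A Hardness

The Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [2010] states that for every $\eta>0$ there is a volume $a>0$ for which the following two cases are NP-hard to distinguish. Either some set of volume $a$ in a given graph has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

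**Theorem A.1.** Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are constants $c,C>0$ such that, for all sufficiently small fixed $\delta,\epsilon>0$, no randomized polynomial-time algorithm achieves either of the following, even when the chain is given and $H$ and $\rho$ are constants.

1. A $(c\log(1/\delta),\,1+\delta)$-approximation on episodic instances.
2. A $\big(1+\epsilon,\ \epsilon^{-1}e^{-C\sqrt{\log(1/\epsilon)}}\big)$-approximation.

For a weighted undirected graph, let $\Pi$ be its random walk operator and $\mu$ its stationary measure. Inner products and norms are those of $L^2(\mu)$.

**Fact A.2** (Raghavendra, Steurer and Tulsiani [2012], Theorem 3.5 of the arXiv version). Assume SSEH. There is $\eta_0\in(0,1/4]$ such that for all $q\in\mathbb N$, $0<\eta\le\eta_0$ and $\gamma>0$, it is NP-hard to distinguish the following.

- *Yes:* there are $q$ disjoint vertex sets $S_1,\dots,S_q$, each of measure $1/q$ and expansion at most $2\eta$.
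- *No:* every vertex set $T$ satisfies $\langle\mathbf 1_T,\Pi\mathbf 1_T\rangle\le\mu(T)^{1+\eta/4}+\gamma$.

Their No case is stated with the Gaussian noise stability $\Gamma_{1-\eta/2}(\mu(T))$. We have applied the hypercontractive bound $\Gamma_r(a)\le a^{2/(1+r)}$. We may assume that every vertex has measure at most $1/q$, since otherwise the answer is No. Throughout, $\gamma$ is sufficiently small in terms of the other constants.

**Lemma A.3.** In the No case, let $u,v$ take values in $[0,1]$ and vanish outside a common set of measure at most $a$. Then $\langle u,\Pi v\rangle\le a^{\eta/8}(\|u\|^2+\|v\|^2)+\gamma$.

*Proof.* Let $\zeta=a^{\eta/8}$, and write $\langle u,\Pi v\rangle=\int_0^1\!\int_0^1\langle\mathbf 1_{u>p},\Pi\mathbf 1_{v>r}\rangle\,dp\,dr$. Bound the integrand by $\mu(u>p)$ when $r\le\zeta p$, and by $\mu(v>r)$ when $p\le\zeta r$. Elsewhere, apply the No condition to the union of the two level sets, which gives the bound $\zeta^2(\mu(u>p)+\mu(v>r))+\gamma$. Integrate, using $\int_0^1p\,\mu(u>p)\,dp=\|u\|^2/2$ and the same identity for $v$. ∎

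**The chain.** If the graph has $n$ vertices, replace each vertex $v$ by $\lceil n\mu(v)/\gamma\rceil$ copies that share its measure equally. Let $N$ be the total number of copies. Each copy has measure at most $(1+\gamma)/N$. Therefore the measure of any set $F$ of copies is within $\gamma$ of $|F|/N$.

From a new start state, the chain runs the stationary walk on the graph. At each step it occupies an independent uniform copy of the current vertex.

For a set $F$ of states, let $\phi(v)$ be the fraction of copies of $v$ in $F$. Let $F^\circ$ contain each vertex $v$ independently with probability $\phi(v)$. Given a vertex path $(v_t)$, its copies all lie in $F$ with probability $\prod_t\phi(v_t)$. This is at most the product over distinct vertices, so
$$\Pr[\text{the walk on copies stays in }F]\le\Pr[\text{the walk on vertices stays in }F^\circ].\tag{7}$$

**Proof of Theorem A.1(1).** Let $q=\lfloor1/(4\delta)\rfloor$, $\eta=32/\lfloor\ln q\rfloor$, $\rho=3/q$ and $H=\lceil\eta^{-1}\ln q\rceil+1$. After each visit to a copy, send the chain to an absorbing sink with probability $\eta$. It is unabsorbed at time $H$ with probability at most $1/q$, so the instance is episodic.

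In the Yes case, the walk starts in $S_1$ with probability $1/q$. It enters $S_1$ in a given step with probability at most $2\eta/q$, and it takes at most $1/\eta$ steps in expectation. So deleting the copies of $S_1$ leaves a set with escape probability at most $\rho$, and $k^*\le k:=(1-1/q+3\gamma)N$.

In the No case, we first show that a vertex set $A$ with $\mu(A)\ge1/(4q)$ is hit before absorption with probability $p=\Omega(\ln q/q)$. We may assume $2p\le q^{-1/2}$. Let $h(v)$ be the hitting probability from $v$, so that $p=\langle1,h\rangle$. The function $h-(1-\eta)\Pi h$ is supported on $A$, where $h=1$. With $\mathcal E(h)=\langle h,(I-\Pi)h\rangle$, this gives
$$\eta\|h\|^2+(1-\eta)\mathcal E(h)=\langle1,h-(1-\eta)\Pi h\rangle=\eta p .$$
The function $u=(2h-1)_+$ equals 1 on $A$, and its support has measure at most $2p\le q^{-1/2}$. Since $q^{-\eta/16}\le1/4$, Lemma A.3 yields
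$$\frac1{8q}-\gamma\le\frac{\|u\|^2}2-\gamma\le\mathcal E(u)\le4\mathcal E(h)\le8\eta p .$$
This proves the bound on $p$.

Now let $|F|\le(1+\delta)k$, and let $A$ be the complement of $F^\circ$. Then $\mathbb E\mu(A)\ge1/(2q)$ and $\operatorname{Var}\mu(A)\le\mathbb E\mu(A)/q$. By the Paley–Zygmund inequality, $\mu(A)\ge1/(4q)$ with probability at least $1/12$. By (7),
$$\Delta(F)\ge\Omega(\ln q/q)-1/q=\Omega(\log(1/\delta))\,\rho .$$
We can compute the size and escape probability of any output, so the stated approximation would distinguish the two cases. ∎

**Proof of Theorem A.1(2).** Use no sink, and let
$$\eta=\eta_0,\quad t=\lceil\sqrt{\ln(1/\epsilon)}\rceil,\quad H=2t+1,\quad q=\lfloor4^{-t}/(2\epsilon)\rfloor,\quad\rho=1-2\epsilon .$$
Define $a$ by $2a^{\eta/8}=(\epsilon/4)^{1/t}$, and put $\beta=aq/8$. Then $a=e^{-O(t)}$ and $\beta=\epsilon^{-1}e^{-O(t)}$.

In the Yes case, apply Jensen's inequality to the spectral measure of $\Pi$ restricted to $S_1$. It shows that the walk stays in $S_1$ for $2t$ steps with probability at least $(1-2\eta)^{2t}/q\ge2\epsilon$. Thus $k^*\le2N/q$. A $(1+\epsilon,\beta)$-approximation therefore has $|F|\le aN/4$ and contains the trajectory with probability at least $\epsilon$.

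In the No case no such $F$ exists. Indeed $\mathbb E\mu(F^\circ)\le a/2$, so the Chernoff bound gives $\Pr[\mu(F^\circ)>a]\le e^{-aq/6}\le\epsilon/4$. For a vertex set $T$ with $\mu(T)\le a$, let $u_0=\mathbf 1_T$ and $u_{l+1}=\mathbf 1_T\cdot\Pi u_l\le u_l$. Lemma A.3 gives
$$\|u_{l+1}\|^2=\langle u_{l+1},\Pi u_l\rangle\le2a^{\eta/8}\|u_l\|^2+\gamma .$$
By reversibility, the walk stays in $T$ with probability $\|u_t\|^2\le\epsilon/4+t\gamma$. By (7), $F$ contains the trajectory with probability less than $\epsilon$. ∎

The large value of $\rho$ in this proof is inessential. If the start state enters the walk only with a small probability and otherwise moves to a sink, all relevant escape probabilities are scaled by that probability.

## B Proofs of Section 3

**Proof of Lemma 3.2.** Let $U$ be the set of undeleted states, initially $V$. Repeat the following while $m=|U|-k>\delta k$.

The set $R^*\cap U$ shows that $(U,m)$ is feasible, and $|U|\le3m/\delta$. Compute $x$ and delete $T=\{s\in U:x(s)\ge1/4\}$. We have $f(T)\le4\hat f(x)\le8\rho$. If $|T|\ge m/2$, begin the next iteration. Then $m$ has at least halved, so there are $O(\log(2/\delta))$ iterations.

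Otherwise $x(U\setminus T)\ge m/2$. As long as fewer than $m$ states have been deleted from $U\setminus T$, the remaining set $U'$ has $x(U')\ge m/4$. Apply Definition 3.1(2) to $U'$ and delete the result. Once at least $m$ states have been deleted in this way, stop the algorithm. The numbers $\min\{|A|,m\}$ sum to at most $2m$, so these sets cost at most $2\alpha\rho$ in total. Subadditivity of $f$ completes the proof. ∎

This proof applies equally to a killed chain.

**Proof of Lemma 3.3.** The main theorem of Cohen et al. [2023], with their parameters $\epsilon=\rho$ and $\delta=1$, finds with probability $0.99$ a set $V\ni s_0$ with $|V|\le3k^*$ and $\Delta(V)\le4\rho$. It runs in polynomial time, and its sample complexity is the last two terms of (1). We first use $O(1/\rho)$ samples to distinguish $\Delta(\{s_0\})\le2\rho$ from $\Delta(\{s_0\})>4\rho$ with probability $0.99$, and take $V=\{s_0\}$ if the test reports the former.

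Send all transitions leaving $V$ to an absorbing state $\bot$. Let $P$ now denote the resulting matrix on $n=|V|+1$ states. Draw $N$ fresh trajectories of this chain, and let $\tilde P$ be the matrix of empirical transition frequencies. A row without data is made absorbing. Then $\tilde P$ maximizes the likelihood, and absorbing states remain absorbing.

We use the standard bracketing argument [Wong and Shen, 1995]. For a nonnegative matrix $M$ and a trajectory $\tau$, write $M(\tau)$ for the product of the entries along $\tau$. Norms below are in $\ell^2$ over trajectories.

Round the entries of $\tilde P$ up to multiples of $1/(nHN)$ to obtain $P^+$. Then $\sum_\tau P^+(\tau)\le1+2/N$, and the likelihood of $P^+$ is at least that of $P$. By Markov's inequality, a fixed $M$ has likelihood at least that of $P$ with probability at most $\big(\sum_\tau\sqrt{M(\tau)P(\tau)}\big)^N$. There are at most $(nHN+1)^{n^2}$ rounded matrices. So with probability $0.99$,
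$$\sum_\tau\sqrt{P^+(\tau)P(\tau)}\ge1-\kappa,\qquad\kappa=\frac{n^2\ln(nHN+1)+\ln100}{N}.$$
Hence $\|\sqrt{P^+}-\sqrt P\|^2\le2\kappa+2/N$. Also $\|\sqrt{P^+}-\sqrt{\tilde P}\|^2\le2/N$, because $P^+\ge\tilde P$.

For $N=O(n^2\rho^{-1}\log(nH/\rho))$ we obtain $\|\sqrt{\tilde P}-\sqrt P\|\le\sqrt\rho$. So the square roots of the probabilities of any event under the two chains differ by at most $\sqrt\rho$.

Let $F^*$ be an optimal safe zone. Applying this comparison to the event of hitting $V\setminus F^*$ gives part 1. Applying it to the event of hitting $A$, and adding $\Delta(V)\le4\rho$, gives part 2. Applying it to the event that $X_H$ is not absorbing for $P$ gives part 3. ∎

## C Proofs of Section 4

**Lemma C.1.** $f_i(C_{ij}(z))\le B$ for all $i,j,z$.

*Proof.* We have $Q_{ij}(s,z)\le2^{-j}\sum_{t\le D_i}P^t(s,z)$. Apply the strong Markov property at the first visit to the cluster during $W_i$. This gives $\nu_{ij}(z)\ge f_i(C_{ij}(z))\min_{s\in C_{ij}(z)}Q_{ij}(s,z)$. The minimum exceeds $\nu_{ij}(z)/B$. ∎

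### C.1 Proof of Theorem 4.1

Fix $R$ with $f(R)\le\rho$ and a window $W=W_i$, and write $D=D_i$. A *departure* of a path is a time at which it is in $R$ and after which it avoids $R$ for $D$ steps. Departures are at least $D+1$ apart. By (2):

$(\ast)$ The interval $W+[0,2D]$ contains at most five departures of $X$, and $X$ visits $R$ during this interval with probability at most $\rho$.

**Lemma C.2.** Let $s\in R\cap E_{ij}$ and $2K2^j\le D$. With probability at least $1/(4L)$, the chain started at $s$ has a departure before time $2K2^j$.

*Proof.* Let $J^*$ be the largest integer with $K2^{J^*}\le D$, so that $j<J^*<L$. For $0\le l<J^*$, call a time $t$ *$l$-good* for a path if the path has a departure in $[t,t+2K2^l)$. Call $t$ *$J^*$-good* if the path visits $R$ during $[t,t+2D]$. Let $e_l(z)$ be the probability that time 0 is $l$-good for the chain started at $z$.

We claim that
$$\sum_z\nu_{il}(z)e_l(z)=2^{-l}\,\mathbb E\,\#\{t\in W+[0,D]:t\text{ is $l$-good for }X\}\le10K\rho .\tag{8}$$
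By $(\ast)$, the count is nonzero with probability at most $\rho$. For $l<J^*$ it is at most $5\cdot2K2^l$. For $l=J^*$ it is at most $4(D+1)\le8K2^l$. This proves (8).

Now draw a probe from $s$. Let $\ell$ be the last time in $[0,2D]$ with $Y_\ell\in R$. Let $J$ be the largest $l\ge0$ with $K2^l\le\min\{\ell,D\}$, and put $J=-1$ if there is none. If $J\le l<J^*$, then $\ell<2K2^l\le D$, and so $\ell$ is a departure.

The marks are independent of $Y$, so
$$\Pr[J\ge0,\ T_J>\min\{\ell,D\}]\le e^{-K}\le\tfrac1{8L}.$$
If $J=l\ge0$ and $T_l\le\min\{\ell,D\}$, then $T_l$ is $l$-good for $Y$. By the Markov property at $T_l$, the definition of the clusters, and (8),
$$\Pr\big[J=l,\ T_l\le\min\{\ell,D\},\ s\notin C_{il}(Z_l)\big]\le\sum_{z:\,s\notin C_{il}(z)}Q_{il}(s,z)e_l(z)\le\frac{10K\rho}B=\frac1{8L^2}.$$
Summing these bounds gives $\Pr[J\ge0,\ s\notin C_{iJ}(Z_J)]\le1/(4L)$.

Since $s\in E_{ij}$, with probability greater than $1/(2L)$ no cluster $C_{il}(Z_l)$ with $l>j$ contains $s$. Hence $\Pr[J\le j]\ge1/(4L)$. On this event $\ell$ is a departure and $\ell<2K2^j$. ∎

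Divide $W$ into blocks of $2^j$ consecutive times, the last possibly shorter. Let $N_j$ be the number of blocks in which $X$ visits $R\cap E_{ij}$.

**Lemma C.3.** $\mathbb EN_j\le60KL\rho$.

*Proof.* If $2K2^j>D$, then by (2) there are at most $6K$ blocks, and $\mathbb EN_j\le6K\rho$.

Otherwise, apply Lemma C.2 at the first visit to $R\cap E_{ij}$ in each block. In expectation, at least $\mathbb EN_j/(4L)$ of these visits are followed by a departure in fewer than $2K2^j$ steps. A departure serves at most $2K+1$ blocks. By $(\ast)$, $\mathbb EN_j/(4L)\le5(2K+1)\rho$. ∎

**Lemma C.4.** For every $s$ and $j$, we have $\sum_z\mathbb E_s\max_{t<2^j}Q_j(Y_t,z)\le1+e\ln n$.

*Proof.* The case $j=0$ is immediate. For $j\ge1$ we have $Q_j\ge(1-2^{-j})PQ_j$ entrywise. So $(1-2^{-j})^tQ_j(Y_t,z)$ is a nonnegative supermartingale. The prefactor is at least $1/e$ for $t<2^j$, and the maximal inequality gives
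$$\Pr_s\Big[\max_{t<2^j}Q_j(Y_t,z)>\lambda\Big]\le eQ_j(s,z)/\lambda .$$
Integrating over $\lambda\in[1/n,1]$ bounds the expected maximum by $1/n+eQ_j(s,z)\ln n$. Sum over $z$. ∎

To prove Theorem 4.1, bound the maximum over $W$ by the sum of the maxima over the blocks. In each block, apply Lemma C.4 at the first visit to $R\cap E_{ij}$. Then
$$\sum_z\hat f_i\big(\mathbf 1_{R\cap E_{ij}}\cdot Q_j(\cdot,z)\big)\le(1+e\ln n)\,\mathbb EN_j=O(KL\log n)\,\rho .$$
Sum over the $L^2$ pairs $(i,j)$. ∎

### C.2 Proof of Theorem 4.2

Step 3 involves at most $Ln^2$ sets, so the running time is polynomial.

Let $\mathcal G_j$ be the $\sigma$-field generated by $Z_j,\dots,Z_{L-1}$. Let $\mathcal G_L$ be trivial, and put $p_L=x$. Since the probe is a Markov chain,
$$p_j(s)=m\Pr[\sigma=s\mid\mathcal G_j]\qquad(0\le j\le L).\tag{9}$$

**Hitting probability.** By (b), a set $T$ drawn at level $j$ satisfies $T\setminus E_{ij}\subseteq\bigcup_{j'}C_{ij'}(Z_{j'})$. Lemma C.1 and subadditivity give
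$$\mathbb Ef_i(A)\le LB+\sum_j\mathbb E\hat f_i(y_j\mathbf 1_{E_{ij}})\le LB+\sum_j\mathbb E\hat f_i(p_j\mathbf 1_{E_{ij}}).$$
We have $\Pr[Z_j=z]=\frac1m\sum_sx(s)Q_j(s,z)$. By homogeneity,
$$\mathbb E\hat f_i(p_j\mathbf 1_{E_{ij}})=\sum_z\hat f_i\big(x\cdot\mathbf 1_{E_{ij}}\cdot Q_j(\cdot,z)\big).$$
Summing over $i$ proves $\mathbb Ef(A)\le L^2B+\Phi(x)$.

**Size.** Let $c_j(s)=\mathbb E[y_j(s)\mid\mathcal G_{j+1}]$ and $c=\sum_jc_j$. Given the probe, the number of drawn sets that contain $s$ is Poisson with mean $c(s)$.

Let $\mathcal A_j(s)\in\mathcal G_j$ be the event that (a) and (b) hold for $s$ at level $j$. For fixed $s$ these events are disjoint. By (9),
$$\mathbb Ec(s)=m\Pr\Big[\{\sigma=s\}\cap\bigcup_j\mathcal A_j(s)\Big].$$
Condition on $\sigma=s$. Since $p_0(s)=m\ge1$, condition (a) holds at some level. For each $i$, consider the largest $j$ with $s\notin E_{ij}$, if there is one. With probability at least $1-1/(2L)$, we have $s\in C_{ij'}(Z_{j'})$ for some $j'>j$. By a union bound over $i$, with probability at least $1/2$ condition (b) holds at all levels. Hence
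$$x(s)/2\le\mathbb Ec(s)\le x(s).$$

In the same way,
$$\mathbb E\Big[\sum_{l\le j}c_l(s)\,\Big|\,\mathcal G_{j+1}\Big]=m\Pr\Big[\{\sigma=s\}\cap\bigcup_{l\le j}\mathcal A_l(s)\,\Big|\,\mathcal G_{j+1}\Big]\le\min\{1,p_{j+1}(s)\}.\tag{10}$$
For the bound by 1, note that $p_L\le1$, and that $p_{j+1}(s)>1$ rules out (a) at all lower levels.

Now use $c^2\le2\sum_jc_j\sum_{l\le j}c_l$, where $c_j$ is $\mathcal G_{j+1}$-measurable. From (10), and from its sum over $s$, we get
$$\mathbb Ec(s)^2\le2\,\mathbb Ec(s),\qquad\mathbb Ec(\mathcal S)^2\le2m\,\mathbb Ec(\mathcal S)\le2m^2 .$$
Since $1-e^{-c}\ge c/2-c^2/8$, we have $\Pr[s\in A]\ge\mathbb Ec(s)/4$. Thus $\mathbb E|A|\ge m/8$.

Every drawn set has at most $m$ states, by (a) and $p_j(\mathcal S)=m$. So, given the probe, the total size of the drawn sets has mean $c(\mathcal S)$ and variance at most $m\,c(\mathcal S)$. Hence $\mathbb E|A|^2\le3m^2$. The Paley–Zygmund inequality gives $\Pr[|A|\ge m/16]\ge\frac14\cdot\frac{(m/8)^2}{3m^2}=\frac1{768}$. ∎

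### C.3 Proof of Theorem 4.3

For a feasible $(U,m)$, Theorem 4.1 shows that the optimum $x$ of the linear program has $\Phi(x)=O(KL^3\log n)\rho$. Given $U'$ as in Definition 3.1, put $x'=m\,x\mathbf 1_{U'}/x(U')$. Then $x'(\mathcal S)=m$ and $x'\le4x\mathbf 1_{U'}\le1$.

Run Algorithm 1 on $x'$. By Theorem 4.2 and Markov's inequality, with probability at least $1/1536$ it returns a set with
$$|A|\ge m/16,\qquad f(A)\le1536\,(L^2B+4\Phi(x)).$$
Both conditions can be checked, so we repeat until they hold. This is a relaxation with loss $O(KL^3(L+\log n))$.

Now apply Lemma 3.3. On the explicit chain, run Lemma 3.2 with parameter $4\rho$ and $\delta=1/(2|V|)$, once for each integer $k\in[|V|/3,|V|]$. Stop a run if it exceeds 100 times the bound on its expected running time. Among the outputs $A$ that meet the promised bound on $\tilde f(A)$, return the smallest set $F=V\setminus A$.

The run with $k=\min\{k^*,|V|\}$ succeeds with probability $0.99$. It gives $|F|\le k+1/2$, and so $|F|\le k^*$. Since $n\le3k^*+1$, part 2 of Lemma 3.3 gives the stated escape probability. ∎

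## D Proofs of Section 5

**Lemma D.1.** If $(U,m)$ is feasible, then (4)–(6) has a solution.

*Proof.* Let $R$ witness feasibility, and let $h(s)$ be the probability of visiting $R$ from $s$. Then $h\ge Ph$ and $h(s_0)\le\rho$. The functions $u_1=2h$ and $u_2=\min\{2h,1\}$ also satisfy $u_a\ge Pu_a$.

Take the one-dimensional vectors $d_a=(I-P)u_a\in[0,2]$. By the Markov property,
$$\mathbb E\Big(\sum_td_a(X_t)\Big)^2\le2\,\mathbb E\sum_td_a(X_t)u_a(X_t)\le4u_a(s_0)\le8\rho .$$
This gives (4). The function $w=u_1-u_2=(2h-1)_+$ lies in $[0,1]$ and equals 1 on $R$. Its support $R'=\{h>1/2\}$ has $f(R')\le2\rho$, by the strong Markov property. So (5) holds, and (6) holds with $b_s=x(s)\mathbf 1_{R'}$. ∎

Fix any solution. For a given trajectory and a standard Gaussian vector $g$, define
$$\omega(t_1,t_2)^2=\mathbb E_g\max_{t_1\le t\le t_2}\langle g,w(X_t)-w(X_{t_1})\rangle^2 .$$

**Lemma D.2.** For any finite stopping times $\tau_0\le\tau_1\le\cdots$ of the chain, $\mathbb E\sum_l\omega(\tau_l,\tau_{l+1})^2\le576\rho$.

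*Proof.* Let $\Lambda^a_t=\sum_{u<t}d_a(X_u)$ and $M_t=\mathbb E[\Lambda^1_\infty-\Lambda^2_\infty\mid X_0,\dots,X_t]$. Then
$$w(X_t)=M_t-\Lambda^1_t+\Lambda^2_t .$$
We bound the three terms separately.

For fixed $g$, the process $\langle g,M_t\rangle$ is a martingale. Apply Doob's $L^2$ inequality on each interval, use orthogonality of increments, and average over $g$. By (4),
$$\mathbb E\,\mathbb E_g\sum_l\max_{\tau_l\le t\le\tau_{l+1}}\langle g,M_t-M_{\tau_l}\rangle^2\le4\,\mathbb E|M_\infty|^2\le128\rho .$$

Next fix the trajectory, an index $a$ and an interval $[t_1,t_2]$. Put $q_t=|\Lambda^a_t-\Lambda^a_{t_1}|^2$. The increments of $\Lambda^a$ have nonnegative inner products, so $|\Lambda^a_t-\Lambda^a_u|^2\le q_t-q_u$ for $t_1\le u\le t$. The Sudakov–Fernique comparison with Brownian motion at the times $q_t$ gives
$$\mathbb E_g\max_{t_1\le t\le t_2}\langle g,\Lambda^a_t-\Lambda^a_{t_1}\rangle\le\sqrt{q_{t_2}} .$$
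This maximum is nonnegative and $\sqrt{q_{t_2}}$-Lipschitz in $g$. By the Gaussian Poincaré inequality, its second moment is at most $2q_{t_2}$. Allowing both signs gives $\mathbb E_g\max_t\langle g,\Lambda^a_t-\Lambda^a_{t_1}\rangle^2\le4q_{t_2}$.

Nonnegativity of the inner products also gives $\sum_l|\Lambda^a_{\tau_{l+1}}-\Lambda^a_{\tau_l}|^2\le|\Lambda^a_\infty|^2$. So each $\Lambda^a$ contributes at most $32\rho$ in expectation. The total is at most $3(128+32+32)\rho$. ∎

**Proof of Lemma 5.1.** Let $\tau_0=0$, and let $\tau_{l+1}$ be the first $t>\tau_l$ with
$$\omega(\tau_l,t)\ge|w(X_{\tau_l})|/(2\theta).$$
These are stopping times that do not depend on $g$. They are finite, because $\omega(\tau_l,t)\ge|w(X_t)-w(X_{\tau_l})|$ and $w$ vanishes after killing. Lemma D.2 gives
$$\mathbb E\sum_lx(X_{\tau_l})=O(\theta^2)\,\rho.\tag{11}$$

Fix a trajectory and a piece $I=[\tau_l,\tau_{l+1})$, and let $a=|w(X_{\tau_l})|$. If $a=0$, the piece is a single time and contributes nothing. Otherwise $|w(X_t)|\in(a/2,3a/2)$ throughout $I$. So at most three scales $r$ occur on $I$, and each exceeds $a/4$.

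Fix such an $r$, and put $v_t=\theta w(X_t)/r$ and $u_t=v_t-v_{\tau_l}$. By the definition of the piece, $\mathbb E_g\max_{t\in I}\langle g,u_t\rangle^2\le4$. Hence $\max_{t\in I}\langle g,u_t\rangle$ has mean at most 2 and is 2-Lipschitz. Shifting $g$ by $v_{\tau_l}$ and applying Gaussian concentration, we get
$$\mathbb E_g\max_{t\in I}e^{\langle g,v_t\rangle-|v_t|^2/2}=\mathbb E_g\max_{t\in I}e^{\langle g,u_t\rangle-|u_t|^2/2}\le\mathbb E_ge^{\max_{t\in I}\langle g,u_t\rangle}\le e^4 .$$
Therefore $\sum_r\mathbb E_g\max_{t\in I}y_{r,g}(X_t)\le3\cdot\frac94e^4\,x(X_{\tau_l})$. Sum over the pieces and use (11). ∎

**Proof of Theorem 5.2.** Part 1 of Definition 3.1 follows from Lemma D.1 and (5).

By (6), we have $b_s\ge x(s)/4$ on $\mathrm{Cap}(s)$, and so $f(\mathrm{Cap}(s))\le8\rho$. This settles the case in which Algorithm 2 stops at step 1. Assume from now on that every cap has fewer than $m$ states of $U'$.

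The joint density of $(\sigma,r,g,\lambda)$ is $\mathbf 1[0<\lambda<y_{r,g}(\sigma)]/x(U')$. Here the reference measure is counting measure in $\sigma$ and $r$, standard Gaussian measure in $g$, and Lebesgue measure in $\lambda$. Summing over $\sigma$ produces a factor $|A|$. By Lemma 5.1,
$$\mathbb E\frac{f(A)}{|A|}=\frac1{x(U')}\sum_r\mathbb E_g\hat f(y_{r,g})=\frac{O(\theta^2)\,\rho}m.\tag{12}$$

To bound $|A|$, fix $\sigma$. Let $s\in U'\setminus\mathrm{Cap}(\sigma)$ have $r(s)=r(\sigma)$, and put $u=v(s)-v(\sigma)$. Then $|u|\ge\theta$. Writing $g=v(\sigma)+g_0$ with $g_0$ standard Gaussian,
$$y_{r,g}(s)/y_{r,g}(\sigma)\le4e^{\langle g_0,u\rangle-|u|^2/2}.$$
By Markov's inequality applied to its square root, this ratio exceeds $1/2$ with probability at most $3e^{-\theta^2/8}\le m/|U|$.

The event $\lambda\ge y_{r,g}(\sigma)/2$ has probability $1/2$ and is independent of $(\sigma,g)$. Given this event, $\mathbb E|A|\le2m$. Hence $\Pr[|A|\le4m]\ge1/4$.

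Together with (12), this shows that with probability at least $1/8$ both $|A|\le4m$ and $f(A)\le O(\theta^2)\rho|A|/m$. The set $A$ contains $\sigma$, so it is nonempty. Repeating until both conditions hold proves part 2. ∎

**Proof of Theorem 5.3.** Apply Lemma 3.3 and kill the explicit chain. By parts 1 and 3 of that lemma and by (3), the set $R^*$ has killed hitting probability at most $8\rho$.

Put $\delta'=\max\{\delta,1/(2|V|)\}$. Apply Lemma 3.2 and Theorem 5.2 to the killed chain, with parameters $8\rho$ and $\delta'$, trying all values of $k$ as in Section C.3. We obtain a set $A$ with killed hitting probability $O(\log(2/\delta'))\rho$ and with $|V\setminus A|\le(1+\delta')\min\{k^*,|V|\}$. Since sizes are integers, $|V\setminus A|\le(1+\delta)k^*$. Finally, (3) and part 2 of Lemma 3.3 give $\Delta(V\setminus A)=O(\log\min\{2/\delta,2k^*\})\,\rho$. ∎
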